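# Which Pairs to Compare at Any Budget and Any KL Strength?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels are expensive, so it matters which pairs of completions are labeled. Han, Goyal and Ma (2026) bound the optimality gap of the post-trained policy from above and below by a trace criterion. Their bounds need coverage and a large budget. They also differ by a factor that is linear in the dimension and exponential in the reward range and in the inverse KL coefficient $1/\beta$.

For log-linear policies with a Gaussian or well-conditioned log-concave prior, we prove that a regularized trace determines the Bayes optimality gap at every budget, for every $\beta>0$, and for every labeling rule, adaptive or not. No coverage or separation condition is needed. Our bounds differ by $R^2$ times a polylogarithmic factor, where $R$ is the prior scale of a reward difference, and this ratio does not depend on $\beta$. The factor $R^2$ is necessary up to logarithms. For Gaussian priors and well-spread designs, we obtain exact constants at a budget nearly linear in the dimension. For general smooth policies, where a burn-in is unavoidable, we remove the dimension and condition-number factors from the prior-averaged upper bound.

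## 1 Introduction

Reinforcement learning from human feedback (RLHF) and Direct Preference Optimization (DPO; Rafailov et al., 2023) both learn a policy from labeled pairs of completions. The policy is judged by its reward minus $\beta$ times its KL divergence from a reference policy. Candidate completions are cheap and labels are not, so one wants a formula for the value of a proposed set of comparisons.

Han, Goyal and Ma (2026), henceforth HGM, propose such a formula. Let $I$ be the Fisher matrix of the policy, and let $\Sigma_D$ be the second-moment matrix of the comparison gradients under a sampling design $D$. Their Theorem 1 has two parts, each valid once the budget $n$ exceeds a threshold:

- With probability $1-\delta$, DPO has gap at most $\frac{C_{\rm ub}}n\operatorname{tr}(I\Sigma_D^\dagger)$.
- Under a smooth prior $\rho$, every estimator has average gap at least $\frac\beta{2n}\mathbb E_\rho\operatorname{tr}(I\Sigma_D^\dagger)$.

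In their proofs, $C_{\rm ub}/\beta$ is of order
$$\frac{M_I\,\dim(H)}{\kappa_0^2\,\delta}.\tag{1}$$
Here $H$ is the identifiable subspace. The minimum logistic curvature $\kappa_0$ is exponentially small in the reward range. The condition-number bound $M_I$ is exponential in the policy logits, which scale as $1/\beta$ for fixed rewards. The thresholds on $n$ diverge as the smallest eigenvalue of $\Sigma_D$ tends to zero.

This paper asks whether a trace still describes the gap when labels are few and $\beta$ is small. The usual derivation fails twice in that regime. The likelihood is not close to quadratic. The gap is not close to quadratic either, because the reward error is much larger than $\beta$. We work with the prior-averaged gap, the quantity in HGM's lower bound, and show that the answer is nevertheless yes.

**Contributions.** First, for log-linear policies we prove upper and lower bounds with no burn-in, no coverage, and no dependence on $\beta$ in their ratio (Theorem 1). For Gaussian priors, $O(R^2L^3)$ takes the place of (1), where $L$ is a logarithm. The constants become exact when leverages are small. Second, we derive a convex design problem whose solution is near-optimal among all offline designs at every budget (Theorem 2). Third, for HGM's nonlinear class and log-concave priors, we replace (1) by $25/\kappa_0$ on average over the prior (Theorem 3).

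Our upper bounds are prior averages for posterior-based policies, and they are not pointwise guarantees for DPO. Section 4 shows that the pointwise, DPO and nonlinear versions of Theorem 1 are false.

### 1.1 Literature Review

**Comparison design for post-training.** HGM is the closest work, and we adopt its formulation. Feng et al. (2025) adapt response sampling to the RLHF objective. Kim et al. (2026) use G-optimal comparison designs, and Zhao and Jun (2026) design queries for active preference learning.

**KL-regularized learning.** Worst-case rates pass from $n^{-1/2}$ to $1/(\beta n)$ once the estimation error falls below $\beta$ (Zhao et al., 2025; Ji et al., 2026; Liu, 2026). For tabular MDPs, Liu also finds the exact constant as $n\to\infty$ with $\beta$ fixed. Theorem 1 holds on both sides of this transition. That prior averaging can give a $1/n$ rate without regularization is known in best-arm identification (Komiyama et al., 2024).

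**Trace bounds for maximum likelihood.** Chaudhuri et al. (2015) prove sharp trace bounds for maximum likelihood under a sampling design. Ge et al. (2024) prove trace upper and lower bounds for general smooth models under covariate shift. Li and Xu (2026) treat Bradley–Terry parameter error. All three need a sample size above a design-dependent threshold. In the logistic example of Ge et al., that threshold is quartic in the dimension.

**Bayesian optimal design.** Prior-averaged trace criteria are classical (Chaloner and Larntz, 1989; Chaloner and Verdinelli, 1995). They are justified by a large-sample normal approximation; see also Tarek (2026). To our knowledge, no earlier result compares such a criterion with the RLHF gap uniformly in the budget and in $\beta$.

**Tools.** We use the Brascamp–Lieb (1976) inequality and logistic self-concordance (Bach, 2010). The moment argument in Lemma 3 is that of Huang and Tropp (2021), building on Aoun et al. (2020). Its derivative estimate is akin to the strong self-concordance of Laddha et al. (2020). Lemma 4 rests on the Helffer–Sjöstrand (1994) representation. With no exceptional set, its upper half is the known boundedness of Stein kernels under strong log-concavity (see Fathi, 2019). Revealing a Gaussian observation is the basic step of stochastic localization (Eldan, 2013).

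## 2 Problem definition

**RLHF objective.** There are finitely many prompts, and $\mathbb E_x$ averages over them with arbitrary probability weights. Prompt $x$ has a set $\mathcal Y_x$ of at most $d$ completions, where $d\ge2$. For a reference policy $\pi_0>0$ and reward $r^\star$, let
$$J(\pi)=\mathbb E_x\big[\mathbb E_{y\sim\pi(\cdot|x)}r^\star(x,y)-\beta\,\mathrm{KL}(\pi(\cdot|x)\|\pi_0(\cdot|x))\big].$$
The maximizer is $\pi^\star\propto\pi_0e^{r^\star/\beta}$. Substitution gives the standard identity
$$J(\pi^\star)-J(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi(\cdot|x)\|\pi^\star(\cdot|x)).\tag{2}$$

**Parametric policy class.** Let $\pi_\theta(y|x)\propto e^{f_\theta(x,y)}$ with $\theta\in\mathbb R^p$, and suppose $\pi^\star=\pi_{\theta^\star}$. Unless stated otherwise, the class is log-linear:
$$f_\theta(x,y)=c(x,y)+\theta^\top\phi(x,y),$$
with $c$ and $\phi$ known. This includes tabular policies, and $p$ may exceed $n$.

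**Preference data.** Let $\mathcal E_x$ be the set of pairs in $\mathcal Y_x$, each with a fixed orientation, and let $\mathcal E=\bigcup_x\mathcal E_x$. The label of $e=(x,y^+,y^-)$ is Bernoulli with mean $\sigma(u_{\theta^\star}(e))$, where $\sigma$ is the logistic function and
$$u_\theta(e)=\beta\log\frac{\pi_\theta(y^+|x)\,\pi_0(y^-|x)}{\pi_\theta(y^-|x)\,\pi_0(y^+|x)}.$$
This reward difference is affine in $\theta$, with gradient $g_e=\beta(\phi(x,y^+)-\phi(x,y^-))$. The DPO risk $\mathcal L_n(\theta)$ is the average negative log-likelihood of the labels.

**Experiment design problem.** A *labeling rule* chooses $e_1,\dots,e_n$ in turn, using earlier labels and independent randomness. It is *offline* if it does not use the labels. HGM study the rules that sample i.i.d. from a distribution $D$ on $\mathcal E$, for which $\Sigma_D=\mathbb E_{e\sim D}\,g_eg_e^\top$.

Let $\theta^\star\sim\rho$. The *Bayes gap* of a rule is
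$$G=\inf_{\hat\pi}\mathbb E[J(\pi^\star)-J(\hat\pi)],$$
where the infimum is over all policies computed from the data. By Lemma 1, it is attained by $\pi_m$, where $m$ is the posterior mean. We write $G^{\rm ps}$ for the expected gap of $\pi_{\tilde\theta}$, where $\tilde\theta$ is a single posterior sample.

### 2.1 Regularity assumptions

Theorems 1 and 2 use one assumption.

**Assumption 1 (Prior regularity).** The prior is $\rho\propto e^{-W}$ on $\mathbb R^p$, where $W$ is smooth and $\Omega^{-1}\preceq\nabla^2W\preceq\chi\,\Omega^{-1}$ for some $\Omega\succ0$ and $\chi\ge1$.

A Gaussian prior with covariance $\Omega$ and any mean has $\chi=1$. Put
$$R=\max\Big\{1,\ \max_{e\in\mathcal E}\sqrt{g_e^\top\Omega g_e}\Big\}.$$
Thus $R$ bounds the prior standard deviation of each reward difference. For a fixed prior on rewards, it does not depend on $\beta$.

## 3 Main results

**Definition 1 (Information matrices and trace criterion).** The Fisher matrices of the policy and of the labels are
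$$I(\theta)=\mathbb E_x\operatorname{Cov}_{y\sim\pi_\theta(\cdot|x)}(\nabla_\theta f_\theta(x,y)),\qquad F_n(\theta)=\sum_{i=1}^n\sigma'(u_\theta(e_i))\,g_{e_i}g_{e_i}^\top .$$
For $\lambda\ge1$, define
$$T_\lambda=\beta\,\mathbb E\operatorname{tr}\!\Big(I(\theta^\star)\big(\lambda\Omega^{-1}+F_n(\theta^\star)\big)^{-1}\Big).$$
The expectation is over $\theta^\star$ and the selected pairs. Note that $T_\lambda\le T_1\le\lambda T_\lambda$.

**Theorem 1.** Suppose Assumption 1 holds. Fix any $n\ge0$, any $\beta>0$ and any labeling rule. Let
$$L\ge\log\big(10(n+1)\,p\,d\,\chi R\big),\qquad \lambda=\max\{\chi,(240RL)^2\}.$$

**(i) Upper bound.**
$$G\le G^{\rm ps}\le3\lambda\,T_\lambda+e^{-L}.$$

**(ii) Lower bound.**
$$G\ge\frac{T_\lambda}{7000L}-e^{-L}.$$

**(iii) Exact constants.** Let $\rho$ be Gaussian with covariance $\Omega$, and let $0<t\le\epsilon\le\frac12$. Suppose that, with probability at least $1-e^{-3L}$,
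$$\max_{e\in\mathcal E}\ g_e^\top\big(\Omega^{-1}+F_n(\theta^\star)\big)^{-1}g_e\le\Big(\frac t{240L}\Big)^2.\tag{3}$$
Then
$$|G^{\rm ps}-T_1|\le4\epsilon T_1+e^{-L}.$$
If in addition $e^{-L}\le t\le\epsilon\beta$, then
$$|G-\tfrac12T_1|\le4\epsilon T_1+e^{-L}.$$

The parameter $L$ is free. If $T_1>0$, taking it to be a large constant multiple of $\log(10(n+1)pd\chi R(1+1/T_1))$ absorbs the additive errors in (i) and (ii).

**Remark 1 (Budget for the exact constants).** Suppose pairs are drawn i.i.d. from $D$ with $\Sigma_D\succ0$. Let $\gamma=\max_eg_e^\top\Sigma_D^{-1}g_e$, and let $U$ bound the absolute prior means of the reward differences. Then (3) holds with the required probability once
$$n\ge8\gamma\,(240L/t)^2\,e^{U+4R\sqrt L}.$$
Indeed, all sampled reward differences are at most $U+4R\sqrt L$ in absolute value, except with probability $2ne^{-8L}$. By Fact 3 in Appendix D, $\sum_ig_{e_i}g_{e_i}^\top\succeq\frac n2\Sigma_D$ except with probability $pe^{-n/(8\gamma)}$. It remains to use $\sigma'(u)\ge e^{-|u|}/4$.

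The value $\gamma=p$ is attainable (Kiefer and Wolfowitz, 1960). For $\gamma=O(p)$, fixed $R,U,t$, and $d$ polynomial in $p$, a budget of $p^{1+o(1)}$ therefore suffices.

The proof of Theorem 1 is in Appendix A. It has four steps.

**Step 1: The Bayes gap is a Jensen gap.** Given the data, the smallest expected gap is $\mathbb E\Psi(\theta)-\Psi(\mathbb E\theta)$. Here $\Psi$ is a log-partition function with Hessian $\beta I$. Steps 2 and 3 never replace $\Psi$ by a quadratic, which is why they hold uniformly in $\beta$.

**Step 2: Upper bound.** The curvature of a single comparison can vary exponentially over the posterior. We show that the matrix $\lambda\Omega^{-1}+F_n(\theta)$ still stays within a factor two of its mean, with overwhelming posterior probability. Integration by parts then bounds the Jensen gap by the trace.

**Step 3: Lower bound for any estimator.** We give the learner an extra Gaussian observation and contract the resulting posterior slightly toward its mean. This lowers $\mathbb E\Psi$ at a rate given by the trace. Log-concavity of softmax probabilities shows that the rate persists for a contraction of size $1/L$.

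**Step 4: Exact constants.** Under (3), the factor two in Step 2 becomes $1\pm\epsilon$, and the integration by parts becomes an approximate identity.

### 3.1 Sampling policy design

HGM's oracle design depends on $\theta^\star$, and their guarantee for the plug-in design requires $\theta^\star$ to be near the reference parameter. Theorem 1 leads to a criterion that involves only known quantities. Put
$$\mathcal I_D(\theta)=\mathbb E_{e\sim D}\big[\sigma'(u_\theta(e))g_eg_e^\top\big],\qquad \mathcal T(D)=\beta\,\mathbb E_{\theta\sim\rho}\operatorname{tr}\!\big(I(\theta)(\lambda\Omega^{-1}+n\mathcal I_D(\theta))^{-1}\big).$$
The function $\mathcal T$ is continuous and convex in $D$. Let $D^\star$ minimize it, and let $G(D)$ be the Bayes gap of i.i.d. sampling from $D$.

**Theorem 2.** In the setting of Theorem 1, every design $D$ satisfies
$$\frac{\mathcal T(D)}{7000L}-e^{-L}\le G(D)\le9\lambda\,\mathcal T(D)+e^{-L}.$$
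If $G'$ is the Bayes gap of any offline rule with budget $n$, then
$$G(D^\star)\le10^5\lambda L\,(G'+e^{-L}).$$

The proof is in Appendix B.

### 3.2 General smooth policies

We now allow nonlinear $f_\theta$, as HGM do. Let $\Theta\subset\mathbb R^p$ be a compact convex body, and let $f_\theta$ be $C^2$ with $\|\nabla f_\theta\|\le\alpha_1$. Pairs are drawn i.i.d. from $D$. Assume that on $\Theta$,
$$\Sigma_D(\theta)=\mathbb E_{e\sim D}\nabla u_\theta(e)\nabla u_\theta(e)^\top\succ0,\qquad\sigma'(u_\theta(e))\ge\kappa_0 .$$
By compactness, we may choose $0<r\le1/(2\alpha_1)$ so that
$$\tfrac12\Sigma_D(\theta)\preceq\Sigma_D(\theta')\preceq\tfrac32\Sigma_D(\theta)\quad\text{whenever }\|\theta-\theta'\|\le r.\tag{4}$$
Let $\hat\theta$ minimize $\mathcal L_n$ over $\Theta$, and define the event
$$\mathcal A=\Big\{\|\hat\theta-\theta^\star\|\le\tfrac r2,\ \text{ and }\ \nabla^2\mathcal L_n\succeq\tfrac{\kappa_0}8\Sigma_D(\theta^\star)\text{ on }\Theta\cap\mathrm{Ball}(\theta^\star,r)\Big\}.$$
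This is the localization and curvature event used in HGM's upper bound. Their Appendix C.2 shows that, under their assumptions and for small enough $r$, it has probability at least $1-\delta$ given $\theta^\star$ after their burn-in.

**Theorem 3.** For every log-concave prior density $\rho$ on $\Theta$, there is an estimator $\tilde\theta\in\Theta$ with
$$\mathbb E\big[(J(\pi^\star)-J(\pi_{\tilde\theta}))\mathbf 1_{\mathcal A}\big]\le\frac{25\beta}{\kappa_0n}\,\mathbb E_\rho\operatorname{tr}\big(I(\theta^\star)\Sigma_D(\theta^\star)^{-1}\big).$$

The right side is exactly $50/\kappa_0$ times HGM's lower bound. The proof is in Appendix C.

## 4 Examples

In each example, every prompt has two completions and $\mathbb E_x$ is concentrated on the first prompt. The reference policy is uniform unless stated otherwise.

**The factor $R^2$ is necessary up to logarithms.** Take one prompt, $\beta=1$, and $\theta\sim N(0,R^2)$ with $R$ large. Let $\pi_\theta(y^+)=\sigma(\theta)$ and $\pi_0(y^+)=\sigma(-b)$ with $b=2\log R$, so that $u_\theta=\theta+b$. Compare the budgets $n=0$ and $n=1$.

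For $|\theta|\le1$ we have $\sigma'(\theta+b)\le e/R^2$. Hence both budgets have $T_\lambda\asymp R/\lambda$, for every $\lambda\ge1$. With no label, Lemma 1 gives $G=\mathbb E\log(1+e^\theta)-\log2\asymp R$. With one label, returning the preferred completion gives
$$G\le\mathbb E\big[\sigma(\theta+b)\log(1+e^{-\theta})+\sigma(-\theta-b)\log(1+e^\theta)\big]=O(b^2/R).$$
So no choice of $\lambda$ determines $G$ within a factor of smaller order than $R^2/\log^2R$.

**No estimator satisfies a pointwise version.** Take one prompt with reward difference $\pm h$, where $h=n^{-1/2}$. In both instances,
$$\beta\operatorname{tr}\big(I(\theta^\star)F_n(\theta^\star)^{-1}\big)\le\frac6{\beta n}e^{-h/\beta},$$
which tends to zero as $\beta\to0$.

The two laws of the labels have KL divergence at most $nh^2/2=1/2$, and hence total variation distance at most $1/2$. In one of the instances, any given estimator therefore puts expected mass at least $1/4$ on the worse completion. Its expected gap there is at least $h/4-\beta\log2$.

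**DPO cannot replace the posterior mean.** Let $\beta=1$ and $\theta=(t,z_1,\dots,z_n)\sim N(0,\mathrm{Id})$. The first prompt has reward difference $t$. There are $n$ other prompts, with differences $t+z_i$, and each of them is labeled once. With $w_i=\sigma'(t+z_i)$, the Schur complement formula gives
$$T_1\le\mathbb E\Big(1+\sum_i\frac{w_i}{1+w_i}\Big)^{-1}\le\frac{\mathbb E(1+1/w_1)}n=O(1/n).$$
Thus $G=O(\log^2n/n)$ by Theorem 1. We show that the posterior mode, which is DPO with the prior as a ridge penalty, has a gap of constant order. This is an instance of the Neyman–Scott (1948) effect.

Let $v_a(s)$ solve $v=a-\sigma(s+v)$. Both $v_0$ and $v_1$ are strictly decreasing. If $\bar a$ is the average label, the mode satisfies
$$\hat t/n=\bar a\,v_1(\hat t)+(1-\bar a)\,v_0(\hat t).$$
Given $t$, we have $\bar a\to P(t)=\mathbb E_z\sigma(t+z)$ almost surely. By monotonicity, $\hat t$ converges to the unique $t'$ with
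$$\frac{P(t)}{1-P(t)}=-\frac{v_0(t')}{v_1(t')}.$$
As $t\to\infty$, the left side is asymptotic to $e^{t-1/2}$ and the right side to $e^{t'}$. So $t'\ne t$ with positive prior probability. By Fatou's lemma, the expected gap of the mode stays bounded away from zero.

**Nonlinear classes need a burn-in.** Let $\beta=1$ and $\theta\sim N(0,1)$. Take three prompts with reward differences $\theta$, $\cos\theta$ and $\sin\theta$, and label each of the last two $n/2$ times. The label information is at least $n\sigma'(1)/2$, so the trace is $O(1/n)$. The labels depend only on $\theta$ modulo $2\pi$, so the Bayes gap is bounded away from zero. At any given $n$, sampling the first prompt with a tiny probability restores identifiability and preserves both conclusions.

## 5 Discussion and Limitations

Theorem 1 extends the trace criterion to small budgets, weak regularization and adaptive labeling. It assumes a correctly specified prior and Bradley–Terry labels. Its numerical constants are large, and we do not claim that the power $L^3$ is optimal. The exact constant for posterior sampling holds for all $\beta$, but the constant $1/2$ for the posterior mean is proved only when the leverages are small compared with $\beta^2$. For nonlinear classes, Theorem 3 still loses a factor $1/\kappa_0$. We report no language-model experiments.

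## References

- Aoun, Banna and Youssef (2020). Matrix Poincaré inequalities and concentration. *Adv. Math.*
- Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Brascamp and Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Chaloner and Larntz (1989). Optimal Bayesian design applied to logistic regression experiments. *J. Statist. Plann. Inference.*
- Chaloner and Verdinelli (1995). Bayesian experimental design: a review. *Statist. Sci.*
- Chaudhuri, Kakade, Netrapalli and Sanghavi (2015). Convergence rates of active learning for maximum likelihood estimation. arXiv:1506.02348.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA.*
- Fathi (2019). Stein kernels and moment maps. *Ann. Probab.*
- Feng et al. (2025). PILAF: optimal human preference sampling for reward modeling. *ICML.*
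- Ge, Tang, Fan, Ma and Jin (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.
- Han, Goyal and Ma (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.
- Helffer and Sjöstrand (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*
- Huang and Tropp (2021). From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli.*
- Ji, Di, Zhao, Zhao and Gu (2026). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kim, Yun, Lee and Jun (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- Komiyama, Ariu, Kato and Qin (2024). Rate-optimal Bayesian simple regret in best arm identification. *Math. Oper. Res.*
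- Laddha, Lee and Vempala (2020). Strong self-concordance and sampling. *STOC.*
- Li and Xu (2026). Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326.
- Liu (2026). Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms.*
- Neyman and Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica.*
- Rafailov et al. (2023). Direct preference optimization. *NeurIPS.*
- Tarek (2026). A Bayesian-geometric reading of classical model-based optimal design. arXiv:2611.04450.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Zhao and Jun (2026). Towards optimality in active preference learning. arXiv:2602.01581.
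- Zhao, Ye, Gu and Zhang (2025). Sharp analysis for KL-regularized contextual bandits and RLHF. *NeurIPS.*

## A Proof of Theorem 1

A linear change of parameters makes $\Omega=\mathrm{Id}$, so that $\|g_e\|\le R$. Put $N=e^L$. Then
$$N\ge20(n+1)p\chi R,\qquad N\ge10d,\qquad L>2.$$

Condition on the data and write $F=F_n$. The selection probabilities of the rule do not involve $\theta$. Hence the posterior is $\nu\propto e^{-V}$ with $V=W+n\mathcal L_n$, and
$$\mathrm{Id}+F\preceq\nabla^2V\preceq\chi\,\mathrm{Id}+F.\tag{5}$$
For $A\succ0$, write $\Delta_A\Phi=\operatorname{tr}(A^{-1}\nabla^2\Phi)$ and $\|w\|_A^2=w^\top Aw$. We use $|\sigma''|\le\sigma'$ and $|\sigma'''|\le\sigma'$. Facts 1–3 and Lemmas 3–5 are in Appendix D.

### A.1 Step 1: the Bayes gap is a Jensen gap

Let $\Psi(\theta)=\beta\,\mathbb E_x\log\sum_ye^{f_\theta(x,y)}$, so that $\nabla^2\Psi=\beta I$. With $m=\mathbb E_\nu\theta$, define
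$$\mathsf G=\mathbb E_\nu\Psi-\Psi(m),\qquad\mathsf S=\mathbb E_\nu\langle\nabla\Psi(\theta),\theta-m\rangle,\qquad\mathsf T_\lambda=\mathbb E_\nu\operatorname{tr}\big(\nabla^2\Psi\,(\lambda\mathrm{Id}+F)^{-1}\big).$$

**Lemma 1.** The policy $\pi_m$ is Bayes optimal. Averaging over the data gives $G=\mathbb E\mathsf G$, $G^{\rm ps}=\mathbb E\mathsf S$ and $T_\lambda=\mathbb E\mathsf T_\lambda$. Moreover, $0\le\mathsf G\le\mathsf S$.

*Proof.* Since $f_\theta$ is affine, (2) shows that the posterior expected gap of a policy $\pi$ is $\mathsf G+\beta\mathbb E_x\mathrm{KL}(\pi\|\pi_m)$. This is minimized at $\pi_m$.

When the truth is $\theta$, the gap of $\pi_{\theta'}$ is
$$\Psi(\theta)-\Psi(\theta')-\langle\nabla\Psi(\theta'),\theta-\theta'\rangle.$$
Its mean for independent $\theta,\theta'\sim\nu$ is $\mathsf S$. The identity for $T_\lambda$ is the tower property, and the inequalities follow from convexity. ∎

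The next lemma removes all dependence on small $\beta$. Let
$$\tau=\max\{\beta,N^{-5}\},\qquad\Psi_\tau(\theta)=\tau\,\mathbb E_x\log\sum_ye^{\beta f_\theta(x,y)/\tau}.$$

**Lemma 2.** For every $\lambda\ge1$, each of $\mathsf G$, $\mathsf S$ and $\lambda\mathsf T_\lambda$ is at most $N^2/400$. Each changes by at most $N^{-2}$ when $\Psi$ is replaced by $\Psi_\tau$.

*Proof.* Integration by parts and (5) give
$$\mathbb E_\nu\|\nabla V\|^2=\mathbb E_\nu\operatorname{tr}\nabla^2V\le\Lambda,\qquad\text{where }\Lambda=p\chi+nR^2\le N^2/400 .$$
Fact 1 gives $\mathbb E_\nu\|\theta-m\|^2\le p$. The vector $\nabla\Psi(\theta)-\nabla\Psi(m)$ is an average of vectors $\pm g_e$ and $0$, so its norm is at most $R$. Hence $\mathsf S\le R\sqrt p$, and
$$\lambda\mathsf T_\lambda\le\mathbb E_\nu\operatorname{tr}\nabla^2\Psi=\mathbb E_\nu\langle\nabla\Psi-\nabla\Psi(m),\nabla V\rangle\le R\sqrt\Lambda .$$
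This proves the first claim.

For the second, we may assume $\tau=N^{-5}>\beta$. Both $\Psi$ and $\Psi_\tau$ exceed $\mathbb E_x\max_y\beta f_\theta$ by an amount in $[0,\tau\log d]$. So $\Phi=\Psi_\tau-\Psi$ satisfies $|\Phi|\le N^{-4}$.

The change in $\mathsf G$ is at most $2N^{-4}$. The change in $\mathsf S$ is $\mathbb E_\nu[\Phi\cdot(\langle\nabla V,\theta-m\rangle-p)]$, whose absolute value is at most $N^{-4}(\sqrt{\Lambda p}+p)\le N^{-2}$.

Finally, let $C=\lambda(\lambda\mathrm{Id}+F)^{-1}$. Since $\pm\partial_jF\preceq RF$ and $\pm\partial_j\partial_kF\preceq R^2F$, we have
$$\|C\|\le1,\qquad\|\partial_jC\|\le R,\qquad\|\partial_j\partial_kC\|\le3R^2.$$
After two integrations by parts, the change in $\lambda\mathsf T_\lambda$ is $\int\Phi\sum_{j,k}\partial_j\partial_k(C_{jk}\nu)\,d\theta$. Its absolute value is at most
$$N^{-4}\big(3p^2R^2+2pR\sqrt\Lambda+2\Lambda\big)\le N^{-2}.\qquad∎$$

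For the rest of this appendix, $\Psi$ means $\Psi_\tau$, including in $\mathsf G$, $\mathsf S$ and $\mathsf T_\lambda$. Writing a covariance as a sum over pairs gives
$$\nabla^2\Psi(\theta)=\frac1\tau\,\mathbb E_x\sum_{e\in\mathcal E_x}q_e(\theta)\,g_eg_e^\top,\qquad\sum_{e\in\mathcal E_x}q_e\le1.\tag{6}$$
Here $q_e$ is the product of the softmax probabilities of the two completions in $e$, under the logits $\beta f_\theta/\tau$. The function $\log q_e$ is concave and Lipschitz.

### A.2 Step 2: upper bound

Let $A=\lambda\mathrm{Id}+\mathbb E_\nu F$. Every pair satisfies
$$g_e^\top A^{-1}g_e\le R^2/\lambda\le(240L)^{-2}.\tag{7}$$
By Lemma 3, there is a set $B$ with $\nu(B)\le N^{-12}$ such that
$$\tfrac12A\preceq\lambda\mathrm{Id}+F(\theta)\preceq\tfrac32A\qquad(\theta\notin B).\tag{8}$$
By (6), both $\Delta_A\Psi$ and the integrand of $\mathsf T_\lambda$ are at most $M=R^2/(\tau\lambda)\le N^5$. Hence
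$$\tfrac12\mathsf T_\lambda-MN^{-12}\le\mathbb E_\nu\Delta_A\Psi\le\tfrac32\mathsf T_\lambda+MN^{-12}.\tag{9}$$

Since $\mathrm{Id}+F\succeq(\lambda\mathrm{Id}+F)/\lambda$, (5) and (8) give $\frac1{2\lambda}A\preceq\nabla^2V\preceq\frac32A$ outside $B$. Everywhere,
$$\frac A{\lambda(n+1)}\preceq\nabla^2V\preceq(n+1)A .$$
Lemma 4 and (9) now yield
$$\mathsf S\le2\lambda\,\mathbb E_\nu\Delta_A\Psi+\tfrac43M\lambda(n+1)N^{-11}\le3\lambda\mathsf T_\lambda+N^{-4}.$$
We used $M\lambda(n+1)=R^2(n+1)/\tau\le N^7/400$. Returning to the original $\Psi$ costs at most $4N^{-2}$ by Lemma 2. Averaging over the data proves (i).

### A.3 Step 3: lower bound

Keep $A$ and $B$ from Step 2. Draw $\theta\sim\nu$, and draw $Y$ from the Gaussian law with mean $\theta$ and covariance $(2A)^{-1}$. The conditional law of $\theta$ given $Y$ is
$$\mu\propto e^{-U},\qquad U(\theta)=V(\theta)+\|\theta-Y\|_A^2.$$
Let $m_\mu$ be its mean. By Jensen's inequality,
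$$\mathsf G\ge\mathbb E_Y\big[\mathbb E_\mu\Psi-\Psi(m_\mu)\big].\tag{10}$$

We have $2A\preceq\nabla^2U\preceq NA$ everywhere. Let $K=9L$. If $\|w\|_A\le2\sqrt K$, then $|g_e^\top w|\le\frac14$ by (7), and therefore $F(\theta+w)\preceq e^{1/4}F(\theta)$. For such $w$ and for $\theta\notin B$, (5) and (8) give
$$\nabla^2U(\theta+w)\preceq\big(2+\tfrac32e^{1/4}\big)A\preceq4A .$$

Put $s=1/(21K)$ and $\theta_s=(1-s)\theta+sm_\mu$. By convexity,
$$\mathbb E_\mu\Psi-\Psi(m_\mu)\ge\mathbb E_\mu[\Psi(\theta)-\Psi(\theta_s)]\ge s\,\mathbb E_\mu\langle\nabla\Psi(\theta_s),\theta-m_\mu\rangle .$$
Apply Lemma 4 to $\Phi(\theta)=\Psi(\theta_s)/(1-s)$, with $a=a_0=2$ and $b=4$. It gives
$$\mathbb E_\mu\langle\nabla\Psi(\theta_s),\theta-m_\mu\rangle\ge\frac{1-s}6\,\mathbb E_\mu(\Delta_A\Psi)(\theta_s)-N^6\mu(B).$$
Next apply Lemma 5 to each $q_e$ in (6). Each prompt has at most $N^2$ pairs, and $\tau^{-1}g_e^\top A^{-1}g_e\le N^5$. Thus
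$$\mathbb E_\mu(\Delta_A\Psi)(\theta_s)\ge e^{-1}\Big(\mathbb E_\mu\Delta_A\Psi-N^7\big(N^{-9}+N\mu(B)\big)\Big).$$

Combine these three displays with (10). Since $\mathbb E_Y\mu=\nu$ and $(1-s)/(6e)\ge1/17$, we get
$$\mathsf G\ge\frac s{17}\,\mathbb E_\nu\Delta_A\Psi-N^{-2}\ge\frac{\mathsf T_\lambda}{6426L}-2N^{-2},$$
where the last step uses (9). Lemma 2 and averaging over the data prove (ii).

### A.4 Step 4: exact constants

Now $\nabla^2V=\mathrm{Id}+F$. Let $\ell=(t/(240L))^2$. Call the data *good* if (3) has posterior probability at least $1/2$. Other data have probability at most $2N^{-3}$. By Lemma 2, they contribute at most $N^{-1}/200$ to either difference in (iii).

Fix good data, and redefine $A=\mathrm{Id}+\mathbb E_\nu F$. On the event (3), $g_eg_e^\top\preceq\ell(\mathrm{Id}+F)$ for all $e$. Integrating gives $g_e^\top A^{-1}g_e\le2\ell$. By Lemma 3, outside a set $B$ with $\nu(B)\le N^{-12}$,
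$$(1-\epsilon)A\preceq\nabla^2V\preceq(1+\epsilon)A.$$
Everywhere, $N^{-2}A\preceq\nabla^2V\preceq NA$ and $\Delta_A\Psi\le N^5$. The integrand of $\mathsf T_1$ is at most $N^7$. Consequently,
$$|\mathbb E_\nu\Delta_A\Psi-\mathsf T_1|\le\epsilon\mathsf T_1+N^{-5}.\tag{11}$$

For $s\in[0,1)$, let $\theta_s=(1-s)\theta+sm$ and $\psi(s)=\mathbb E_\nu(\Delta_A\Psi)(\theta_s)$. Lemma 4, applied to $\Psi(\theta_s)/(1-s)$, gives
$$\big|\mathbb E_\nu\langle\nabla\Psi(\theta_s),\theta-m\rangle-(1-s)\psi(s)\big|\le2\epsilon(1-s)\psi(s)+N^{-4}.\tag{12}$$
At $s=0$, (11) and (12) imply $|\mathsf S-\mathsf T_1|\le4\epsilon\mathsf T_1+2N^{-4}$. Lemma 2 and averaging give the first claim of (iii).

Suppose now that $N^{-1}\le t\le\epsilon\beta$. Then $\tau=\beta$ and $\ell\ge N^{-8}$. By Fact 1,
$$\operatorname{Var}_\nu(g_e^\top\theta)\le4\ell+R^2N^{-12}\le5\ell\le\Big(\frac{\epsilon\beta}{100L}\Big)^2.$$
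Fix a prompt. By Fact 2, except with probability $6d^2N^{-25}$, all its pairs satisfy $|g_e^\top(\theta-m)|\le\epsilon\beta/4$. On that event, $f_\theta-f_{\theta_s}$ has oscillation at most $\epsilon/4$ over the completions. Hence $q_e(\theta_s)/q_e(\theta)\in[e^{-\epsilon/2},e^{\epsilon/2}]$, and (6) gives
$$|\psi(s)-\psi(0)|\le\epsilon\psi(0)+N^{-4}.\tag{13}$$

Finally,
$$\mathsf G=\int_0^1\mathbb E_\nu\langle\nabla\Psi(\theta_s),\theta-m\rangle\,ds.$$
Insert (11)–(13). Up to an additive error of $N^{-3}$, $\mathsf G$ lies between
$$\tfrac12(1-2\epsilon)(1-\epsilon)^2\,\mathsf T_1\qquad\text{and}\qquad\tfrac12(1+2\epsilon)(1+\epsilon)^2\,\mathsf T_1.$$
Both are within $4\epsilon\mathsf T_1$ of $\mathsf T_1/2$. Averaging completes the proof. ∎

## B Proof of Theorem 2

Again take $\Omega=\mathrm{Id}$. For an offline rule, let $D'$ be the expected empirical distribution of its pairs. The pairs are independent of $\theta^\star$, and $\mathbb EF_n(\theta)=n\mathcal I_{D'}(\theta)$. Operator convexity of the inverse gives $T_\lambda\ge\mathcal T(D')$. By Theorem 1(ii),
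$$G'\ge\frac{\mathcal T(D')}{7000L}-e^{-L}.\tag{14}$$
This includes the lower bound for i.i.d. designs.

Now sample i.i.d. from $D$. Fix $\theta$, and let $A=\lambda\mathrm{Id}+n\mathcal I_D(\theta)$. Split $\lambda\mathrm{Id}$ into many small deterministic pieces. Then $A^{-1/2}(\lambda\mathrm{Id}+F_n(\theta))A^{-1/2}$ has mean $\mathrm{Id}$ and is a sum of independent positive semidefinite matrices of norm at most $R^2/(4\lambda)$.

By Fact 3, $(\lambda\mathrm{Id}+F_n)^{-1}\preceq2A^{-1}$ except with probability $pe^{-\lambda/(2R^2)}\le1/(n+1)$. Also, $(\lambda\mathrm{Id}+F_n)^{-1}\preceq(n+1)A^{-1}$ always holds. Hence $T_\lambda\le3\mathcal T(D)$, and Theorem 1(i) gives the upper bound.

The last claim follows from this bound, $\mathcal T(D^\star)\le\mathcal T(D')$, and (14). ∎

## C Proof of Theorem 3

Let
$$\mathcal B=\Theta\cap\mathrm{Ball}(\hat\theta,r/2),\qquad A=\frac{\kappa_0n}{12}\Sigma_D(\hat\theta).$$
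Both depend only on the data. Call the data *regular* if $\mathcal B$ has positive posterior mass and $n\nabla^2\mathcal L_n\succeq A$ on $\mathcal B$. For regular data, let $\mu$ be the posterior conditioned on $\mathcal B$, and draw $\tilde\theta\sim\mu$. Otherwise set $\tilde\theta=\hat\theta$.

By (4), almost surely on $\mathcal A$ the data are regular and $\theta^\star\in\mathcal B$. Condition on regular data and on $\theta^\star\in\mathcal B$. Then $\theta^\star$ and $\tilde\theta$ are independent with law $\mu$, and $|\log(\pi_{\tilde\theta}/\pi_{\theta^\star})|\le2\alpha_1r\le1$.

For $a,b>0$ and $z=\log(a/b)$ with $0<|z|\le1$,
$$(a-b)z=z\coth(z/4)\,(\sqrt a-\sqrt b)^2\le4.1\,(\sqrt a-\sqrt b)^2.$$
Symmetrize (2) in $\theta^\star$ and $\tilde\theta$, and then apply Fact 1. The conditional expected gap is at most
$$4.1\,\beta\,\mathbb E_x\sum_y\operatorname{Var}_\mu\sqrt{\pi_\theta(y|x)}\le\frac{4.1\,\beta}4\,\mathbb E_\mu\operatorname{tr}\big(I(\theta)A^{-1}\big).$$
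By (4), $A^{-1}\preceq\frac{24}{\kappa_0n}\Sigma_D(\theta)^{-1}$ on $\mathcal B$. Multiply by the posterior mass of $\mathcal B$ and average over the data. The gap and the trace are nonnegative, so the claim follows. ∎

## D Technical lemmas

We use three published results.

**Fact 1 (Brascamp and Lieb, 1976).** If $\mu\propto e^{-U}$ with $\nabla^2U\succ0$, then
$$\operatorname{Var}_\mu h\le\mathbb E_\mu\nabla h^\top(\nabla^2U)^{-1}\nabla h.$$
If $A\succ0$ and $U-\frac12\|\cdot\|_A^2$ is convex, possibly infinite outside a convex set, the same bound holds with $A$ in place of $\nabla^2U$.

**Fact 2 (Lovász and Vempala, 2007, Section 5).** Let $\xi$ be a linear functional of a log-concave random vector. For $z>1$,
$$\Pr\big(|\xi-\mathbb E\xi|>z\sqrt{\operatorname{Var}\xi}\big)\le2e^{1-z}.$$

**Fact 3 (Tropp, 2012, Section 5).** Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $\eta$. If the sum has mean $\mathrm{Id}$, then it is at least $\frac12\mathrm{Id}$ with probability at least $1-pe^{-1/(8\eta)}$.

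**Lemma 3 (Posterior concentration of the information matrix).** In the setting of Appendix A, let $A\succ0$ satisfy $A\succeq\mathbb E_\nu F$. Suppose $g_{e_i}^\top A^{-1}g_{e_i}\le\eta$ for all $i$, where $120L\sqrt\eta\le1$. Then $X(\theta)=A^{-1/2}(F(\theta)-\mathbb E_\nu F)A^{-1/2}$ satisfies
$$\nu\big(\|X\|>120L\sqrt\eta\big)\le e^{-12L}.$$

*Proof.* Put $H=\mathrm{Id}+F$, $h_i=A^{-1/2}g_{e_i}$ and $u_i=u_\theta(e_i)$. Let $\partial_j$ denote the derivative along the $j$th column of $H(\theta)^{-1/2}$, and let $\Gamma=\sum_j(\partial_jX)^2$.

For a vector $v$, we have $v^\top\Gamma v=\|P^\top Q\|_{\rm F}^2$, where the $i$th rows of $P$ and $Q$ are
$$\sqrt{\sigma'(u_i)}\,g_{e_i}^\top H^{-1/2}\qquad\text{and}\qquad\frac{\sigma''(u_i)}{\sqrt{\sigma'(u_i)}}\,(h_i^\top v)\,h_i^\top .$$
Since $P^\top P=H^{-1/2}FH^{-1/2}\preceq\mathrm{Id}$,
$$v^\top\Gamma v\le\|Q\|_{\rm F}^2\le\eta\sum_i\sigma'(u_i)(h_i^\top v)^2.$$
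Thus $\Gamma\preceq\eta(\mathrm{Id}+X)$.

Choose an odd integer $k\in[6L,7L]$. Let $Y=X(\theta)-X(\theta')$ for independent $\theta,\theta'\sim\nu$. Then $\mathbb EY^k=0$ by symmetry. In an eigenbasis of $Y$ with eigenvalues $y_a$,
$$(\partial_jY^k)_{ab}=(\partial_jY)_{ab}\sum_{l=0}^{k-1}y_a^ly_b^{k-1-l}.$$
By the AM–GM inequality, the square of this sum is at most $\frac{k^2}2(y_a^{2k-2}+y_b^{2k-2})$. Therefore
$$\sum_j\|\partial_jY^k\|_{\rm F}^2\le k^2\operatorname{tr}(\Gamma Y^{2k-2}).$$
Apply Fact 1 on $\nu\otimes\nu$ to each entry of $Y^k$, using $\nabla^2V\succeq H$. Summing over the entries gives
$$\mathbb E\operatorname{tr}Y^{2k}\le2k^2\eta\,\mathbb E\operatorname{tr}\big((\mathrm{Id}+X(\theta))Y^{2k-2}\big).$$

Let $y=(\mathbb E\operatorname{tr}Y^{2k})^{1/(2k)}$. Jensen's inequality gives $(\mathbb E\operatorname{tr}X^{2k})^{1/(2k)}\le y$. Since $p^{1/k}\le e$, Hölder's inequality gives $y^2\le2k^2\eta(e+\sqrt e\,y)$. As $k\sqrt\eta\le1$, it follows that
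$$y\le\sqrt{2e}\,k\sqrt\eta+2\sqrt e\,k^2\eta\le6k\sqrt\eta .$$
By Markov's inequality, $\nu(\|X\|>6ek\sqrt\eta)\le e^{-2k}$. Finally, $6ek\le120L$ and $2k\ge12L$. ∎

**Lemma 4 (Approximate Gaussian integration by parts).** Let $\mu\propto e^{-U}$ have mean $m$, with $U$ smooth, and let $0<a_0\le a\le b\le b_0$. Suppose $a_0A\preceq\nabla^2U\preceq b_0A$ everywhere, and $aA\preceq\nabla^2U\preceq bA$ outside a set $B$. Then every smooth convex $\Phi$ with $\Delta_A\Phi\le M$ satisfies
$$\Big|\frac{a+b}2\,\mathbb E_\mu\langle\nabla\Phi,\theta-m\rangle-\mathbb E_\mu\Delta_A\Phi\Big|\le\frac{b-a}{2a}\,\mathbb E_\mu\Delta_A\Phi+\frac{Mb_0}{a_0}\,\mu(B).$$

*Proof.* Change variables so that $A=\mathrm{Id}$. Consider the stationary diffusion
$$dZ_t=-\nabla U(Z_t)\,dt+\sqrt2\,d\mathcal W_t,\qquad Z_0\sim\mu,$$
where $\mathcal W$ is Brownian motion, and let $P_t$ be its semigroup. The Jacobian $Q_t=\partial Z_t/\partial Z_0$ solves $\dot Q_t=-\nabla^2U(Z_t)Q_t$ with $Q_0=\mathrm{Id}$.

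For smooth Lipschitz $f$ and $h$, integrating $\frac d{dt}\mathbb E_\mu[fP_th]=-\mathbb E_\mu\langle\nabla f,\nabla P_th\rangle$ gives
$$\operatorname{Cov}_\mu(f,h)=\int_0^\infty\mathbb E_\mu\langle\nabla f,\nabla P_th\rangle\,dt.$$
Take $f=\partial\Phi/\partial\theta_j$ and $h=\theta_j$, and sum over $j$:
$$\mathbb E_\mu\langle\nabla\Phi,\theta-m\rangle=\mathbb E\operatorname{tr}\Big(\nabla^2\Phi(Z_0)\int_0^\infty Q_t\,dt\Big).\tag{15}$$

Let $k_t$ be the smallest eigenvalue of $\nabla^2U(Z_t)$, and let $z_t=\exp(-\int_0^tk_s\,ds)$. Then
$$\|Q_t\|\le z_t\le e^{-a_0t},\qquad\int_0^\infty k_tz_t\,dt=1,\qquad\int_0^\infty\nabla^2U(Z_t)Q_t\,dt=\mathrm{Id}.$$
Put $c=(a+b)/2$. The norm of $c\,\mathrm{Id}-\nabla^2U(Z_t)$ is at most $\frac{b-a}{2a}k_t$ when $Z_t\notin B$, and at most $b_0$ otherwise. Hence
$$\Big\|c\int_0^\infty Q_t\,dt-\mathrm{Id}\Big\|\le\frac{b-a}{2a}+b_0\int_0^\infty\mathbf 1_B(Z_t)\,e^{-a_0t}\,dt .$$
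Convexity of $\Phi$ gives $|\operatorname{tr}(\nabla^2\Phi\,E)|\le\|E\|\operatorname{tr}\nabla^2\Phi$ for any matrix $E$. Combine this with (15), and use $\Pr(Z_t\in B)=\mu(B)$. ∎

**Lemma 5 (Contraction preserves log-concave mass).** Let $\mu\propto e^{-U}$ have mean $m$, with $2A\preceq\nabla^2U\preceq b_0A$, and let $K\ge1$. Suppose $\nabla^2U(\theta+w)\preceq4A$ whenever $\theta\notin B$ and $\|w\|_A\le2\sqrt K$. Let $q:\mathbb R^p\to(0,1]$ have a concave Lipschitz logarithm. Then, for $s=1/(21K)$,
$$\mathbb E_\mu\,q\big((1-s)\theta+sm\big)\ge e^{-1}\big(\mathbb E_\mu q-e^{-K}-b_0\mu(B)\big).$$

*Proof.* Take $A=\mathrm{Id}$, and put $Z=\mathbb E_\mu q$. We may assume $Z\ge\max\{e^{-K},b_0\mu(B)\}$. Let $\mu'=q\mu/Z$, with mean $m'$. Since $\mu'\le e^K\mu$, Jensen's inequality gives
$$\mathbb E_{\mu'}h\le K+\log\mathbb E_\mu e^h.\tag{16}$$

Fact 1, applied to the exponential tilts of $\mu$, shows that $\log\mathbb E_\mu e^{\langle w,\theta-m\rangle}\le\|w\|^2/4$. Taking $h=2\langle m'-m,\theta-m\rangle$ in (16) yields $\|m'-m\|^2\le K$. Thus
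$$v=\frac s{1-s}(m'-m)\qquad\text{satisfies}\qquad\|v\|\le2s\sqrt K .$$

We next bound the cost of shifting by $v$. By hypothesis,
$$\mathbb E_{\mu'}\sup_{\|w\|\le2\sqrt K}\|\nabla^2U(\theta+w)\|\le4+\frac{b_0\mu(B)}Z\le5.$$
Apply (16) to $h=U(\theta)-U(\theta-v/s)$, for which $\mathbb E_\mu e^h=1$. Taylor's theorem then gives
$$\mathbb E_{\mu'}\langle\nabla U,v\rangle\le sK+\frac{5\|v\|^2}{2s}\le11sK.$$
A second use of Taylor's theorem gives
$$\mathbb E_{\mu'}[U(\theta+v)-U(\theta)]\le11sK+\tfrac52\|v\|^2\le21sK=1.\tag{17}$$

Since $(1-s)(\theta+v)+sm=(1-s)\theta+sm'$, translating the integral by $v$ gives
$$\mathbb E_\mu\,q\big((1-s)\theta+sm\big)=Z\,\mathbb E_{\mu'}\Big[\frac{q((1-s)\theta+sm')}{q(\theta)}\,e^{U(\theta)-U(\theta+v)}\Big].$$
By concavity, the logarithm of the fraction has $\mu'$-mean at least $s(\log q(m')-\mathbb E_{\mu'}\log q)\ge0$. Jensen's inequality and (17) show that the right side is at least $Z/e$. ∎
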